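# Short proofs of consistency and asymptotic normality of the maximum likelihood estimator for general hidden Markov models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Douc and Matias (2001) on the consistency of the maximum likelihood estimator in a possibly non-stationary hidden Markov model with compact state space. The Hellinger affinity between the true density and the envelope of a set of competing densities is submultiplicative, up to a constant, in the sample size. It therefore decays geometrically as soon as it is small for one sample size. This yields almost sure convergence and an exponential error bound, under fewer assumptions, with no use of the prediction filter, of a limiting contrast or of a concentration inequality. We also recover asymptotic normality, using an interpolation argument in place of the analysis of the derivatives of the filter.

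*Keywords:* asymptotic normality; consistency; Hellinger affinity; hidden Markov models; maximum likelihood estimation; submultiplicativity

## 1. Introduction

A hidden Markov model describes a time series as a sequence of noisy readings of an unobserved Markov chain. Such models are standard in signal processing, biology and finance (see Cappé *et al.* 2005). Their likelihood is an integral over all hidden paths, so the large-sample theory for independent observations does not apply directly.

The maximum likelihood estimator was first analysed by Baum and Petrie (1966), for finite state and observation spaces. For general observations, Leroux (1992) proved consistency and Bickel *et al.* (1998) proved asymptotic normality. Jensen and Petersen (1999) extended the latter result to compact state spaces. Consistency in that setting is the main result of Douc and Matias (2001), hereafter DM, who also obtained asymptotic normality without stationarity. Following LeGland and Mevel (2000), they work with the ergodic theory of a Markov chain that has the prediction filter among its coordinates. Enlarged chains of this kind remain in use (Huang *et al.* 2026).

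The simplest later proofs of consistency known to us follow one of two routes. Douc *et al.* (2004) and Cappé *et al.* (2005, Chapter 12) use forgetting of the filter to approximate the log-likelihood by a stationary sum. They then prove a uniform law of large numbers, and show by a separate argument that the limit has a unique maximizer (for this step see also Douc, Roueff and Sim 2016). Douc *et al.* (2011) avoid the filter. They combine the generalized Shannon–McMillan–Breiman theorem, a large deviation bound, an information inequality, and the argument of Wald (1949) applied to blocks. Both routes also cover models that we do not consider.

The proof given here works with square roots of likelihoods instead of logarithms. The whole argument is carried by one sequence of numbers $a_n(U)$, attached to a set $U$ of parameters, which satisfies $a_{m+n}(U)\le \epsilon^{-1}a_m(U)a_n(U)$. The only limit theorem required is the law of large numbers for the frequency of a fixed event. We obtain Theorem 2 of DM, strengthened by an exponential bound. Their Theorem 1, which identifies the maximizer of the limiting contrast, becomes a corollary.

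The ingredients have precedents. Submultiplicativity of the likelihood was used by Leroux (1992) and by Douc *et al.* (2011). The latter paper is the closest to ours. We borrow its separating sets, but need no rate for their probabilities. For independent observations, bounding the expected supremum of the square root of the likelihood ratio over small balls is classical (Ibragimov and Has'minskii 1981, Chapter I), and Chigansky (2009) applied the methods of that book to a continuous-time hidden Markov model. Hiai *et al.* (2007, Theorem 6.1) used submultiplicativity of the affinity of two fixed processes in hypothesis testing. Our contribution is to apply this property to the envelope over $U$, which settles identification and uniformity in the parameter together.

For asymptotic normality we keep the scheme of Bickel *et al.* (1998) and Douc *et al.* (2004), in which the score is approximated by a martingale with stationary increments. The laborious step is to show that two derivatives of the conditional log-likelihood forget the remote past. Those papers do this through missing-information identities and bounds on conditional covariances, and DM do it by differentiating the filter. We deduce it from forgetting of the conditional log-likelihood itself, by the interpolation idea of Landau (1913). This is a real-variable counterpart of the analytic continuation of the filter (Han and Marcus 2006; Tadić and Doucet 2018), and it needs only two derivatives.

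Section 2 describes the model and contains the complete proof of consistency. Section 3 treats asymptotic normality. Two technical statements used there are proved in the appendices.

## 2. Consistency of the maximum likelihood estimator

The hidden chain $\{X_n\}_{n\ge0}$ takes values in a space $\mathbf K$ and has transition density $q_\theta$ with respect to a $\sigma$-finite measure $\gamma$. Given the chain, the observations $Y_n\in\mathcal Y$ are independent, and $Y_n$ has density $g_\theta(\cdot|X_n)$ with respect to a $\sigma$-finite measure $\nu$. In DM, $\mathbf K$ is compact and $\mathcal Y$ is Polish, but we use no topology on either space. The parameter ranges over a compact set $\Theta\subset\mathbb R^d$. The data have law $P^*$, determined by a parameter $\theta^*\in\Theta$ and an arbitrary initial density $\pi^*$. The letter $C$ denotes finite constants that may change from line to line.

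For a probability density $\zeta$ on $\mathbf K$ and a string $y_0^{n-1}=(y_0,\dots,y_{n-1})$, put

$$
p_\theta^\zeta(y_0^{n-1})=\int \zeta(x_0)g_\theta(y_0|x_0)\prod_{i=1}^{n-1}q_\theta(x_{i-1},x_i)\,g_\theta(y_i|x_i)\;d\gamma^{\otimes n}. \tag{1}
$$

The log-likelihood is $l_n(\theta,\zeta)=\log p_\theta^\zeta(Y_0^{n-1})$. This is the contrast defined in equation (2) of DM, where the sum telescopes. The density $\zeta$ is chosen freely, and $\hat\theta_n(\zeta)$ denotes any measurable maximizer of $l_n(\cdot,\zeta)$.

Let $g_\theta^-(y)$ and $g_\theta^+(y)$ be the essential infimum and supremum of $g_\theta(y|\cdot)$. As is implicit in DM, who form their ratio, we take them to be positive and finite (see also Remark 1). For $f\ge 0$ and $\eta>0$, write

$$
\delta(y)=\sup_\theta\frac{g_\theta^+(y)}{g_\theta^-(y)},\qquad 
\mathcal M(f)=\operatorname*{ess\,sup}_x\int f(y)\,g_{\theta^*}(y|x)\,d\nu(y),
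$$

$$
\omega^g(y,\eta)=\sup_{\|\theta-\theta'\|\le\eta}\operatorname*{ess\,sup}_x|g_\theta(y|x)-g_{\theta'}(y|x)|,
$$

$$
\omega^q(\eta)=\sup_{\|\theta-\theta'\|\le\eta}\int\operatorname*{ess\,sup}_x|q_\theta(x,x')-q_{\theta'}(x,x')|\,d\gamma(x').
$$

**Assumption 1.** $\epsilon=\inf_\theta\,(\operatorname{ess\,inf}q_\theta/\operatorname{ess\,sup}q_\theta)$ is positive.

This forces $\gamma$ to be finite. We rescale it to be a probability measure, which leaves the likelihood unchanged and gives $\epsilon\le q_\theta\le\epsilon^{-1}$ almost everywhere. We write $p_\theta$ for $p_\theta^\zeta$ when $\zeta\equiv1$.

By Doeblin's theorem, a Markov kernel that dominates a fixed non-zero measure has a unique invariant law and is uniformly ergodic (Meyn and Tweedie 1993, Theorem 16.2.4). This applies to $\{X_n\}$ and to $\{(X_n,Y_n)\}$. Thus $q_\theta$ has an invariant density $\alpha_\theta$, necessarily between $\epsilon$ and $\epsilon^{-1}$, and the stationary law $\bar P_\theta$ of $\{(X_n,Y_n)\}_{n\in\mathbb Z}$ is ergodic for the shift $T$.

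**Assumption 2.** $\mathcal M(\delta)$ is finite.

**Assumption 3.** If $\theta\ne\theta^*$, then $\{Y_n\}$ has different laws under $\bar P_\theta$ and $\bar P_{\theta^*}$.

**Assumption 4.** As $\eta\to0$, $\omega^q(\eta)\to0$ and $\omega^g(y,\eta)\to0$ for every $y$. Moreover, $\int\omega^g(y,\eta_0)\,d\nu(y)$ is finite for some $\eta_0>0$.

These conditions follow from the hypotheses of Theorem 2 of DM. The first three are contained in their Assumptions 1, 2 and 4, and the two limits are their Assumption 5. Finally, since $p_{\theta^*}(y)\ge\inf_\theta g_\theta^-(y)$,

$$
\int\omega^g(y,\eta_0)\,d\nu(y)\le\mathcal M\big(\omega^g(\cdot,\eta_0)/\inf\nolimits_\theta g_\theta^-\big).
$$

The right-hand side is the quantity $\Delta_1'(\eta_0)$, which is finite by their Assumption 6. We need neither the rest of that assumption nor their Assumption 3.

By Assumption 4, the operators $f\mapsto g_\theta(y|\cdot)f$ and $f\mapsto\int f(x)q_\theta(x,\cdot)\,d\gamma(x)$ on $L_1(\gamma)$ are norm-continuous in $\theta$. Hence (1) is continuous in $\theta$. In particular, maximizers exist and suprema of likelihoods are measurable.

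### 2.1. Approximate factorization of the likelihood

**Lemma 1.** *Under Assumption 1, for all $\theta$, $\zeta$ and all non-empty strings of observations $u$ and $v$,*

$$
\epsilon\,p_\theta^\zeta(u)\,p_\theta(v)\le p_\theta^\zeta(u,v)\le\epsilon^{-1}p_\theta^\zeta(u)\,p_\theta(v). \tag{2}
$$

**Proof.** In (1), replace the one factor $q_\theta$ that links the two strings by $\epsilon$ or by $\epsilon^{-1}$. □

**Lemma 2.** *Under Assumption 4, there is a finite $B$ such that $\int_{\mathcal Y}\sup_\theta p_\theta^\zeta(y)\,d\nu(y)\le B$ for every $\zeta$.*

**Proof.** Cover $\Theta$ by balls of radius $\eta_0$ with centres $\theta_1,\dots,\theta_N\in\Theta$. Then $\sup_\theta p_\theta^\zeta(y)\le\sum_jp_{\theta_j}^\zeta(y)+\omega^g(y,\eta_0)$, and each term of the sum has integral one. □

### 2.2. Geometric decay of the affinity

For $U\subset\Theta$, define

$$
a_n(U)=\int_{\mathcal Y^n}\sup_{\theta\in U}\,(p_\theta\,p_{\theta^*})^{1/2}\,d\nu^{\otimes n}.
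$$

**Proposition 1.** *Under Assumptions 1–4, for every closed set $F\subset\Theta$ not containing $\theta^*$, there are $C<\infty$ and $c>0$ such that $a_n(F)\le Ce^{-cn}$ for all $n\ge1$.*

**Proof.** *Step 1: submultiplicativity.* The upper bound in (2), applied to $p_\theta$ and to $p_{\theta^*}$, gives

$$
a_{m+n}(U)\le\epsilon^{-1}a_m(U)\,a_n(U). \tag{3}
$$

By Lemma 2 and the Cauchy–Schwarz inequality, $a_1(\Theta)\le B^{1/2}$. So every $a_n(\Theta)$ is finite.

*Step 2: a single parameter.* Fix $\theta\ne\theta^*$. By Assumption 3, some event $\{Y_0^{k-1}\in A\}$ has distinct probabilities $b$ under $\bar P_\theta$ and $b^*$ under $\bar P_{\theta^*}$. Let $A_m$ be the set of strings of length $m$ in which the proportion of blocks $y_i^{i+k-1}$ belonging to $A$ is closer to $b^*$ than to $b$. By the ergodic theorem,

$$
\bar P_\theta(Y_0^{m-1}\in A_m)\to0,\qquad\bar P_{\theta^*}(Y_0^{m-1}\notin A_m)\to0 .
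$$

Since $\alpha_\theta\ge\epsilon$, we have $p_\theta\le\epsilon^{-1}p_\theta^{\alpha_\theta}$, and likewise at $\theta^*$. The Cauchy–Schwarz inequality on $A_m$ and on its complement now gives

$$
a_m(\{\theta\})\le\Big(\int_{A_m}p_\theta\,d\nu^{\otimes m}\Big)^{1/2}+\Big(\int_{A_m^c}p_{\theta^*}\,d\nu^{\otimes m}\Big)^{1/2}\longrightarrow0 .
$$

*Step 3: a neighbourhood.* Fix $m$ with $a_m(\{\theta\})<\epsilon/2$. As a neighbourhood $U$ shrinks to $\theta$, we have $a_m(U)\to a_m(\{\theta\})$, by continuity of the likelihood and dominated convergence. Choose $U$ with $a_m(U)\le\epsilon/2$. Then (3) gives $a_{m+n}(U)\le a_n(U)/2$ for all $n$, so $a_n(U)$ decays geometrically. Finitely many such neighbourhoods $U_j$ cover $F$, and $a_n(F)\le\sum_ja_n(U_j)$. □

### 2.3. Consistency with an exponential bound

**Theorem 1.** *Under Assumptions 1–4, for every $\eta>0$ there are $C<\infty$ and $c>0$ such that, for all initial densities $\zeta$ and $\pi^*$ and all $n$,*

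$$
P^*\big(\|\hat\theta_n(\zeta)-\theta^*\|\ge\eta\big)\le Ce^{-cn}.
$$

*In particular, $\hat\theta_n(\zeta)\to\theta^*$ $P^*$-almost surely.*

**Proof.** Let $F=\{\theta\in\Theta:\|\theta-\theta^*\|\ge\eta\}$ and

$$
R_n=\sup_{\theta\in F}\bigg(\frac{p_\theta^\zeta(Y_0^{n-1})}{p_{\theta^*}^\zeta(Y_0^{n-1})}\bigg)^{1/2}.
$$

Under $P^*$ the observations have density $p_{\theta^*}^{\pi^*}$. Apply (2) to the three densities that appear in $E^*R_{n+1}$, cutting after the first observation. This gives

$$
E^*R_{n+1}\le\epsilon^{-2}a_n(F)\int_{\mathcal Y}\Big(\sup_\theta p_\theta^\zeta(y)\Big)^{1/2}\frac{p_{\theta^*}^{\pi^*}(y)}{p_{\theta^*}^\zeta(y)^{1/2}}\,d\nu(y).
$$

Since $p_{\theta^*}^{\pi^*}(y)\le\delta(y)p_{\theta^*}^\zeta(y)$, the fraction is at most $(\delta(y)p_{\theta^*}^{\pi^*}(y))^{1/2}$. By the Cauchy–Schwarz inequality the integral is therefore at most $(B\mathcal M(\delta))^{1/2}$. Proposition 1 yields

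$$
E^*R_n\le Ce^{-cn},\qquad n\ge2. \tag{4}
$$

If $\hat\theta_n(\zeta)\in F$, then $R_n\ge1$. Markov's inequality gives the exponential bound, and the Borel–Cantelli lemma gives almost sure convergence. □

This completes the proof of the main theorem of DM.

### 2.4. Limit of the normalized log-likelihood

The existence of the limiting contrast and the location of its maximum (Proposition 4 and Theorem 1 of DM) now follow quickly. Write $\bar P=\bar P_{\theta^*}$, with expectation $\bar E$. We may realize $P^*$ as the measure with density $(\pi^*/\alpha_{\theta^*})(X_0)$ with respect to $\bar P$. Thus

$$
P^*\ll\bar P, \tag{5}
$$

and almost sure statements pass from $\bar P$ to $P^*$. Douc, Olsson and Roueff (2016) treat non-stationarity in the same way.

Let $k_\theta(y)=\operatorname{ess\,sup}_x|\log g_\theta(y|x)|$. Assumption 3 of DM implies that $\mathcal M(k_\theta)$ is finite.

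**Corollary 1.** *Suppose that Assumptions 1–3 hold and that $\mathcal M(k_\theta)<\infty$ for all $\theta$. Then $n^{-1}l_n(\theta,\zeta)$ converges $P^*$-almost surely to a finite constant $l(\theta)$, independent of $\zeta$ and $\pi^*$. Moreover, $l(\theta)<l(\theta^*)$ for $\theta\ne\theta^*$.*

**Proof.** Put $f_n=\log(\epsilon^{-1}p_\theta(Y_0^{n-1}))$. By (2), $f_{m+n}\le f_m+f_n\circ T^m$. Also $\bar E|f_n|\le Cn$, because $|\log p_\theta(Y_0^{n-1})|\le\sum_{i<n}k_\theta(Y_i)$. Under these two conditions and ergodicity, the theorem of Kingman (1968) states that $f_n/n$ converges to a finite constant $l(\theta)$, $\bar P$-almost surely and in $L_1(\bar P)$. By (2) again,

$$
|l_n(\theta,\zeta)-\log p_\theta(Y_0^{n-1})|\le\log(\epsilon^{-2}\delta(Y_0)).
$$

With (5), this proves the first claim.

For the second, apply (4) to the two-point parameter set $\{\theta,\theta^*\}$, for which Assumption 4 holds trivially. With $F=\{\theta\}$, the Borel–Cantelli lemma shows that almost surely $R_n\le e^{-cn/2}$ for large $n$. Hence $l(\theta)\le l(\theta^*)-c$. □

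Since the convergence of $f_n/n$ holds in $L_1(\bar P)$ and $|\log(p_\theta^{\alpha_\theta}/p_\theta)|\le\log\epsilon^{-1}$, the difference $l(\theta^*)-l(\theta)$ is the Kullback–Leibler divergence rate between the two stationary laws of the observations.

### 2.5. Extensions

**Remark 1.** If densities are allowed to vanish, with the ratios in the assumptions of DM defined only almost surely, restrict $\nu$ to $\{y:p_{\theta^*}(y)>0\}$ in Assumption 4 and in the proofs. The observations lie in this set almost surely and $a_n(U)$ is unchanged, so Theorem 1 remains valid.

**Remark 2.** Assumption 3 was used only at the points of $F$. Without it, Theorem 1 holds for the distance from $\hat\theta_n(\zeta)$ to the set of parameters that give the same stationary law of the observations as $\theta^*$. This covers identifiability up to a permutation of the states.

**Remark 3.** DM remark that Assumption 1 may be imposed on an iterate $q_\theta^r$ instead of $q_\theta$. Almost sure consistency then follows by the same method, using the condition $\mathcal M(\delta^2)<\infty$ from their Assumption 6. For a string $z$ of length $r$, and a possibly empty string $u$ with $p_\theta^\zeta(\emptyset)=1$, inequality (2) becomes

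$$
\epsilon\prod_ig_\theta^-(z_i)\le\frac{p_\theta^\zeta(u,z,v)}{p_\theta^\zeta(u)\,p_\theta(v)}\le\epsilon^{-1}\prod_ig_\theta^+(z_i).
$$

Let $G=\int\sup_\theta(g_\theta^+g_{\theta^*}^+)^{1/2}d\nu$, which is at most $(B\mathcal M(\delta^2))^{1/2}$. Then $a_n(\Theta)\le G^n$ and $a_{m+r+n}(U)\le\epsilon^{-1}G^ra_m(U)a_n(U)$. Proposition 1 follows as before, with the threshold $\epsilon G^{-r}/2$ in Step 3.

Hence $\sup_{\theta\in F}(p_\theta/p_{\theta^*})(Y_0^{n-1})\to0$ almost surely when the true chain starts from $\gamma$, and so under $P^*$ by absolute continuity. The case of empty $u$ shows that $l_n(\theta,\zeta)-\log p_\theta(Y_0^{n-1})$ is almost surely bounded in $(n,\theta)$. Therefore $R_n\to0$, which gives consistency.

## 3. Asymptotic normality of the maximum likelihood estimator

As in DM, $\theta^*$ is now an interior point of $\Theta$. Let $V\subset\Theta$ be an open ball centred at $\theta^*$. Derivatives are taken in $\theta$, vectors carry the Euclidean norm and matrices the operator norm. For $j=1,2$, put

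$$
\delta_j(y)=\sup_{\theta,\theta'\in V}\frac{\operatorname{ess\,sup}_x\|\nabla^jg_\theta(y|x)\|}{g_{\theta'}^-(y)}.
$$

**Assumption 5.** The functions $\theta\mapsto q_\theta(x,x')$ and $\theta\mapsto g_\theta(y|x)$ are twice differentiable on $V$. The first two derivatives of $q_\theta$ are essentially bounded, uniformly in $\theta\in V$, and $\mathcal M(\delta_1^2+\delta_2)$ is finite.

This is contained in Assumptions 7–9 of DM. We do not need their higher moment conditions or their Assumption 10. The following routine consequences are verified in Appendix A.

**Lemma 3.** *Under Assumptions 1 and 5, there is a function $w\ge1$ on $\mathcal Y$ with $\mathcal M(w^2)<\infty$ such that the following hold, once the $\nu$-null set $\{w=\infty\}$ is discarded.*

*(i) Fix $y$. Outside a null set of pairs $(x,x')$ that does not depend on $\theta\in V$, we have $\epsilon\le q_\theta\le\epsilon^{-1}$, and both $\phi=\log q_\theta(x,x')$ and $\phi=\log g_\theta(y|x')$ satisfy $\|\nabla^j\phi\|\le w(y)^j$ for $j=1,2$.*

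*(ii) The integral (1) and the integral $\int p_\theta^\zeta(y_0^n)\,d\nu(y_n)$ may be differentiated twice under the integral sign on $V$.*

We work under $\bar P$. For $k\ge0$, define

$$
h_k^\zeta(\theta)=\log\frac{p_\theta^\zeta(Y_{-k}^0)}{p_\theta^\zeta(Y_{-k}^{-1})},\qquad W_k=\sum_{i=-k}^0w(Y_i),
$$

where the empty string has density one, and set $h_{-1}^\zeta=0$. Then $l_n(\theta,\zeta)=\sum_{k<n}h_k^\zeta(\theta)\circ T^k$. The central estimate is the following pathwise bound, proved in Appendix B.

**Proposition 2.** *Under Assumptions 1 and 5, there are constants $C<\infty$ and $\rho\in(0,1)$ such that, for all $k\ge0$, all $\theta\in V$ and all initial densities $\zeta,\zeta'$,*

$$
\|\nabla^jh_k^\zeta(\theta)-\nabla^jh_{k-1}^{\zeta'}(\theta)\|\le C\rho^kW_k^j,\qquad j=1,2.
$$

It reduces the score to a stationary sum.

**Proposition 3.** *Under Assumptions 1 and 5, there is a random differentiable map $s:V\to\mathbb R^d$, depending only on $\{Y_i\}_{i\le0}$, with the following properties, where $s_k(\theta)=s(\theta)\circ T^k$.*

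*(i) $\bar E\|s(\theta^*)\|^2$ and $\bar E\sup_V\|\nabla s\|$ are finite.*

*(ii) For every $\zeta$, the difference $\nabla l_n(\theta,\zeta)-\sum_{k<n}s_k(\theta)$ and its derivative are bounded, uniformly in $n$ and $\theta\in V$, by an almost surely finite random variable $\Xi$.*

*(iii) $\bar E[s(\theta^*)\,|\,Y_i,\ i<0]=0$, and the matrix $I=\bar E[s(\theta^*)s(\theta^*)^{\mathsf T}]$ equals $-\bar E\,\nabla s(\theta^*)$.*

**Proof.** We have $W_k\ge1$ and $\bar EW_k^2\le(k+1)^2\mathcal M(w^2)$, so $\sum_k\rho^kW_k^2$ is almost surely finite. By Proposition 2, the series

$$
s=\sum_{k\ge0}\big(\nabla h_k^\zeta-\nabla h_{k-1}^\zeta\big)
$$

and its termwise derivative converge uniformly on $V$, and the sum does not depend on $\zeta$. Thus $s$ is differentiable. The same bounds give (i), and show that $\nabla h_k^\zeta(\theta^*)\to s(\theta^*)$ in $L_2$ and $\nabla^2h_k^\zeta(\theta^*)\to\nabla s(\theta^*)$ in $L_1$. Property (ii) holds with

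$$
\Xi=C\sum_{k\ge0}\sum_{i>k}\rho^i\,W_i^2\circ T^k,
$$

which has finite expectation by stationarity.

For (iii), take $\zeta=\alpha_{\theta^*}$. As a function of $Y_0$, $\exp h_k^\zeta(\theta)$ has $\nu$-integral one for every $\theta$. At $\theta^*$ it is the conditional density of $Y_0$ given $Y_{-k}^{-1}$. Differentiating this integral twice, as Lemma 3(ii) permits, we find at $\theta^*$ that

$$
\bar E\big[\nabla h_k^\zeta\,\big|\,Y_{-m}^{-1}\big]=0\quad(m\le k),\qquad
\bar E\big[\nabla^2h_k^\zeta+\nabla h_k^\zeta(\nabla h_k^\zeta)^{\mathsf T}\big]=0 .
$$

Let $k\to\infty$, and then $m\to\infty$. □

We use two classical facts about a stationary ergodic sequence $\{\xi_k\}$ of random vectors. If it consists of square-integrable martingale differences, then $n^{-1/2}\sum_{k<n}\xi_k$ converges weakly to $N(0,E\xi_0\xi_0^{\mathsf T})$ (Billingsley 1961). Any weak limit of $n^{-1/2}\sum_{k<n}\xi_k$ is preserved when the underlying probability is replaced by an absolutely continuous one (Eagleson 1976). Both pass from scalars to vectors by the Cramér–Wold device.

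**Theorem 2.** *Under Assumptions 1 and 5, for every $\zeta$,*

$$
-n^{-1}\nabla^2l_n(\theta^*,\zeta)\to I\quad P^*\text{-a.s.},\qquad n^{-1/2}\nabla l_n(\theta^*,\zeta)\to N(0,I)\quad\text{weakly under }P^*.
$$

*If, moreover, $I$ is invertible and $\hat\theta_n(\zeta)\to\theta^*$ in $P^*$-probability, then*

$$
n^{1/2}\big(\hat\theta_n(\zeta)-\theta^*\big)\to N(0,I^{-1})\quad\text{weakly under }P^*.
$$

The first limit shows that $I$ is the matrix $I_{\theta^*}$ of DM. Theorem 2 therefore contains their Theorem 3, in which Assumption 1 enters through the definition of that matrix.

**Proof.** The first two limits follow from Proposition 3, the ergodic theorem, the two facts above and (5). For small $\eta>0$, let

$$
r_\eta=\sup_{0<\|\theta-\theta^*\|\le\eta}\frac{\|s(\theta)-s(\theta^*)-\nabla s(\theta^*)(\theta-\theta^*)\|}{\|\theta-\theta^*\|}.
$$

This variable is at most $2\sup_V\|\nabla s\|$, and it tends to zero with $\eta$ because $s$ is differentiable. Hence $\bar Er_\eta\to0$.

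Put $u_n=n^{1/2}(\hat\theta_n(\zeta)-\theta^*)$ and $S_n=n^{-1/2}\sum_{k<n}s_k(\theta^*)$. The event $\{\|\hat\theta_n(\zeta)-\theta^*\|\le\eta\}$ has probability tending to one. On it the score vanishes at $\hat\theta_n(\zeta)$, so Proposition 3(ii) gives

$$
\|S_n-Iu_n\|\le\frac{\Xi}{n^{1/2}}+\|u_n\|\bigg(\Big\|I+\frac1n\sum_{k<n}\nabla s_k(\theta^*)\Big\|+\frac1n\sum_{k<n}r_\eta\circ T^k\bigg).
$$

The bracket converges almost surely to $\bar Er_\eta$, which is arbitrarily small. Thus $Iu_n=S_n+o_{P^*}(1+\|u_n\|)$. Since $S_n$ converges weakly to $N(0,I)$ and $I$ is invertible, $u_n$ is bounded in probability. It follows that $u_n=I^{-1}S_n+o_{P^*}(1)$. □

## Appendix A. Differentiation under the integral sign

**Proof of Lemma 3.** The essential bounds in Assumptions 1 and 5 allow null sets that depend on $\theta$, and we first remove this dependence. For $q_\theta$, $g_\theta$ and their gradients, which are continuous in $\theta$, it suffices to consider the rational points of $V$.

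For a Hessian bounded by $M$, Fubini's theorem shows that, outside one null set of states, the bound holds almost everywhere on each segment of $V$ with rational endpoints. An everywhere differentiable function on an interval is the integral of its derivative whenever that derivative is integrable (Rudin 1987, Theorem 7.21). So the gradient is $M$-Lipschitz on the rational points, and hence on $V$. The Hessian is then bounded by $M$ throughout $V$.

For almost every $x$ we therefore have, for all $\theta,\theta'\in V$,

$$
\|\nabla^jg_\theta(y|x)\|\le\delta_j(y)\,g_{\theta'}(y|x),\qquad g_\theta(y|x)\le(1+C\delta_1(y))\,g_{\theta'}(y|x),
$$

the second inequality coming from the first by the mean value theorem. Since $\nabla^2\log f=\nabla^2f/f-\nabla f\,\nabla f^{\mathsf T}/f^2$, part (i) holds with $w=C(1+\delta_1+\delta_2^{1/2})$ for $C$ large enough.

The integrand in (1) and its first two derivatives are bounded on $V$ by a constant, depending on $n$, times $\zeta(x_0)\prod_iw(y_i)^2g_{\theta^*}(y_i|x_i)$. This function is integrable in the states. It is also jointly integrable in the states and the last observation, because $\mathcal M(w^2)<\infty$. Dominated convergence gives (ii). □

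## Appendix B. Exponential forgetting of the conditional log-likelihood and its derivatives

We start with the classical contraction estimate for positive kernels (Hopf 1963; in the present setting, see Douc *et al.* 2004, Lemma 3). We include the proof because we need the estimate for factors that are not normalized.

**Lemma 4.** *Let $0<\kappa<1$, and let $q$ be a measurable function on $\mathbf K^2$ with values in $[\kappa,\kappa^{-1}]$. Let $g_0,\dots,g_k$ be positive bounded measurable functions on $\mathbf K$, and let $\zeta_0,\zeta_1$ be probability densities. For $i=0,1$, put*

$$
Z_{i,m}=\int\zeta_i(x_i)g_i(x_i)\prod_{l=i+1}^mq(x_{l-1},x_l)\,g_l(x_l)\;d\gamma(x_i)\cdots d\gamma(x_m).
$$

*If $k\ge3$, then*

$$
\bigg|\log\frac{Z_{0,k}}{Z_{0,k-1}}-\log\frac{Z_{1,k}}{Z_{1,k-1}}\bigg|\le\kappa^{-4}(1-\kappa^2)^{k-3}.
$$

**Proof.** Let $u_m$ and $v_m$ solve the recursion $f_{m+1}(x')=\int f_m(x)g_m(x)q(x,x')\,d\gamma(x)$, starting from $u_0=\zeta_0$ and $v_1=\zeta_1$. Then $Z_{0,m}=\int u_mg_m\,d\gamma$ and $Z_{1,m}=\int v_mg_m\,d\gamma$. For $m\ge2$, let $J_m$ be the smallest closed interval containing the values of $u_m/v_m$. Each of $u_2$ and $v_2$ varies by a factor of at most $\kappa^{-2}$, so $J_2\subset[b,\kappa^{-4}b]$ for some $b>0$.

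Let $\mu_m$ be the probability measure proportional to $v_mg_m\,d\gamma$. The number $(u_{m+1}/v_{m+1})(x')$ is the mean of $u_m/v_m$ under the probability measure proportional to $q(\cdot,x')\,d\mu_m$. For every $x'$, this measure dominates $\kappa^2\mu_m$. Hence $J_{m+1}\subset J_m$, and the lengths satisfy $|J_{m+1}|\le(1-\kappa^2)|J_m|$.

Finally, $Z_{0,m}/Z_{1,m}$ is the mean of $u_m/v_m$ under $\mu_m$. For both $m=k-1$ and $m=k$ it lies in $J_{k-1}$, so the logarithms of these two ratios differ by at most $|J_{k-1}|/b$. □

A function that is uniformly small and has a bounded third derivative has small first and second derivatives. The model need not have a third derivative, but we can supply one by replacing the logarithm of each factor by its Taylor polynomial of degree two.

**Proof of Proposition 2.** Fix the observations, $\theta\in V$ and a unit vector $e$. Write $W=W_k$, and let $\partial$ denote differentiation in the direction $e$. The difference $h_k^\zeta(\theta)-h_{k-1}^{\zeta'}(\theta)$ is a signed sum of the logarithms of at most four integrals of the form (1). For $|t|\le1$, replace in these integrals each factor $q_\theta$ or $g_\theta(Y_i|\cdot)$, written as $\exp\phi(\theta)$, by

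$$
\exp\Big\{\phi(\theta)+\frac tW\,\partial\phi(\theta)+\frac{t^2}{2W^2}\,\partial^2\phi(\theta)\Big\}.
$$

Call the resulting signed sum $D(t)$. At $t=0$, each new factor has the same value and the same first two derivatives as the original factor evaluated at $\theta+te/W$. Differentiation under the integral sign therefore gives

$$
D^{(j)}(0)=W^{-j}\,\partial^j\big(h_k^\zeta-h_{k-1}^{\zeta'}\big)(\theta),\qquad j=1,2. \tag{6}
$$

*Step 1: $D$ has bounded derivatives.* Up to an additive constant, each logarithm in $D$ has the form

$$
\log\int\exp(tH_1+t^2H_2/2)\,d\mu,
$$

where $\mu$ is a probability measure on hidden paths and $H_j$ is the sum of $W^{-j}\partial^j\phi$ over the factors. There are at most two factors per observation, so Lemma 3(i) gives $|H_j|\le2W^{-j}\sum_iw(Y_i)^j\le2$. On $[-1,1]$ the integral is thus at least $\exp(-3)$, and its first three derivatives are bounded by an absolute constant. Hence $D'$, $D''$ and $D'''$ are bounded by an absolute constant. By (6), this already gives the required bound for $k\le2$.

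*Step 2: $D$ is small.* Let $k\ge3$. Each factor has been multiplied by a number between $\exp(-2)$ and $\exp(2)$. After a modification on a null set, Lemma 4 applies with $\kappa=\epsilon\exp(-2)$. Defining $\rho$ by $\rho^3=1-\kappa^2$, we get $|D(t)|\le C\rho^{3k}$ for $|t|\le1$.

*Step 3: interpolation.* By Taylor's formula and the two previous steps,

$$
\big|tD'(0)+\tfrac12t^2D''(0)\big|\le C\big(\rho^{3k}+|t|^3\big),\qquad|t|\le1 .
$$

Evaluate the polynomial on the left at $t=\rho^k$ and $t=-\rho^k$, and take the difference and the sum. This gives $|D'(0)|\le C\rho^{2k}$ and $|D''(0)|\le C\rho^k$. Since $e$ is arbitrary and Hessians are symmetric, (6) proves the proposition. □

## References

Baum, L.E. and Petrie, T. (1966) Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, **37**, 1554–1563.

Bickel, P.J., Ritov, Y. and Rydén, T. (1998) Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, **26**, 1614–1635.

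Billingsley, P. (1961) The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, **12**, 788–792.

Cappé, O., Moulines, E. and Rydén, T. (2005) *Inference in Hidden Markov Models*. New York: Springer.

Chigansky, P. (2009) Maximum likelihood estimator for hidden Markov models in continuous time. *Stat. Inference Stoch. Process.*, **12**, 139–163.

Douc, R. and Matias, C. (2001) Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli*, **7**, 381–420.

Douc, R., Moulines, E. and Rydén, T. (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, **32**, 2254–2304.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011) Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.*, **39**, 474–513.

Douc, R., Olsson, J. and Roueff, F. (2016) Posterior consistency for partially observed Markov models. arXiv:1608.06851.

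Douc, R., Roueff, F. and Sim, T. (2016) The maximizing set of the asymptotic normalized log-likelihood for partially observed Markov chains. *Ann. Appl. Probab.*, **26**, 2357–2383.

Eagleson, G.K. (1976) Some simple conditions for limit theorems to be mixing. *Theory Probab. Appl.*, **21**, 637–642.

Han, G. and Marcus, B. (2006) Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory*, **52**, 5251–5266.

Hiai, F., Mosonyi, M. and Ogawa, T. (2007) Large deviations and Chernoff bound for certain correlated states on a spin chain. *J. Math. Phys.*, **48**, 123301.

Hopf, E. (1963) An inequality for positive linear integral operators. *J. Math. Mech.*, **12**, 683–692.

Huang, Y., Li, C. and Yao, Q. (2026) Estimation and inference for latent Markov models by Fourier recursions. arXiv:2609.07392.

Ibragimov, I.A. and Has'minskii, R.Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer.

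Jensen, J.L. and Petersen, N.V. (1999) Asymptotic normality of the maximum likelihood estimator in state space models. *Ann. Statist.*, **27**, 514–535.

Kingman, J.F.C. (1968) The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. Ser. B*, **30**, 499–510.

Landau, E. (1913) Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc. (2)*, **13**, 43–49.

LeGland, F. and Mevel, L. (2000) Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems*, **13**, 63–93.

Leroux, B.G. (1992) Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.*, **40**, 127–143.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. London: Springer.

Rudin, W. (1987) *Real and Complex Analysis*, 3rd edition. New York: McGraw-Hill.

Tadić, V.Z.B. and Doucet, A. (2018) Analyticity of entropy rates of continuous-state hidden Markov models. arXiv:1806.09589.

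Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20**, 595–601.
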